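\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\DY}{\Delta\calY}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\ex}{\mathbb{E}}

\title{Flexible Routing against Arbitrary Routers\\ at Optimal Sample Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

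\begin{document}
\maketitle

\begin{abstract}
A flexible router decides whether to use a weak model, call an oracle, or abstain, and needs no retraining when the loss or the prices change. Peale et al.\ (2026) showed that a higher-order calibrated predictor gives such a router, and that it competes with all routers that see only the weak model's prediction. We remove the calibration hypothesis and extend the benchmark to any class of routers of finite VC dimension, including routers that read the input and are tuned to the task. For $d$ labels, a weak model with $m$ level sets, and a class of dimension $v$, we learn a single higher-order predictor that has regret $\eps$ for all bounded proper losses and all penalties from
$\widetilde O_d\big((m+v)\eps^{-2}+\eps^{-(d+3)/2}\big)$
labels in total. A lower bound matches this up to logarithmic factors, even for learners that query the oracle itself. In particular, binary labels have exponent $5/2$. Unlike in binary omniprediction, flexibility in routing has a polynomial statistical price.
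\end{abstract}

\section{Introduction}

A system with a cheap model and an expensive oracle must decide which one answers each query, and whether to answer at all. The right decision depends on the downstream loss and on the prices of oracle calls and abstentions. All three can change after the system has been trained.

Two kinds of guarantee are available. \textbf{Supervised routers} use the features of the input and compete with a rich class of policies, but only for the loss and prices they were trained on. \textbf{Flexible routers}, introduced by Peale, Devic, Gopalan, Wieder and Gollakota \cite{peale}, predict a mixture of label distributions and take the action that is cheapest under that mixture. The main theorem of \cite{peale} assumes that this predictor is $\eps$-higher-order calibrated and has the same level sets as the weak model. It concludes that, for every $B$-bounded proper loss and all prices, the regret is at most $B\eps$ against routers that are functions of the weak model's prediction. Against a router that reads one bit of the input, the regret can be $B/4$ even when $\eps=0$ (Section~\ref{sec:benchmark}).

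\paragraph{Our contribution}
We obtain both guarantees from one predictor, keeping the decision rule of \cite{peale} unchanged, and we determine how much data this takes.
\begin{itemize}
\item \textbf{A stronger benchmark with no calibration hypothesis:} the regret is at most $B\eps$ against the benchmark of \cite{peale} and also against any given class of routers of finite VC dimension. The competing router may be chosen separately for each loss and each pair of prices.
\item \textbf{Optimal use of data:} the number of inputs and the total number of labels are both optimal up to logarithmic factors, for every fixed number of classes.
\end{itemize}

\paragraph{Theoretical properties}
Let $d$ be the number of labels, $m$ the number of values of the weak model, and $v$ the dimension of the class. The sample complexity is
\begin{equation}\label{eq:nstar}
n_\star:=\frac{m+v}{\eps^2}+\eps^{-(d+3)/2},
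\end{equation}
up to logarithms and constants depending on $d$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}; the lower bound takes $v\ge d\log_2(1/\eps)$). The first term is the cost of training for one task known in advance. The second is the price of flexibility, and it is paid once rather than once per level set.

No sample bound is stated in \cite{peale}. The standard analysis of its binning construction uses about $m\eps^{-\max\{2,d-1\}}$ inputs \cite{fournier}, each with about $\eps^{-2}$ labels \cite{ahdritz}. Thus for $v\le m$ our stronger guarantee takes polynomially fewer labels for every $d$, and polynomially fewer inputs for $d\ge6$.

\section{Related Work}

\textbf{Routing and higher-order calibration.}
The closest work is \cite{peale}, whose cost model and decision rule we adopt. Higher-order calibration, and its connection to multiply labeled inputs, is due to Ahdritz et al.\ \cite{ahdritz}. Work on learning to defer \cite{madras,mozannar} trains a router for one fixed cost.

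\textbf{Omniprediction.}
An omnipredictor \cite{omni} competes with a hypothesis class for many losses at once. For binary labels it can be learned at essentially the $\eps^{-2}$ rate of a single loss \cite{okk}, also by deterministic predictors \cite{gibbs,noarovroth}. For $d$ labels, Rivkin, Okoroafor and Kim \cite{rivkin}, improving on \cite{hty}, found the tight exponent $\max\{d-1,(d+2)/2\}$ for Lipschitz losses. Abstention is treated in \cite{casacuberta}, and calibration for problems with few actions in \cite{zhao}. In these works the expected cost of an action is linear in the label distribution. The cost of routing is an arbitrary concave function of it, so these results do not apply directly.

\textbf{Nonlinear losses.}
Gopalan et al.\ \cite{rank} and Lu, Roth and Shi \cite{lu} handle nonlinear costs by approximating them uniformly in a fixed basis. For convex Lipschitz functions of one variable, such a basis needs $\widetilde\Theta(\eps^{-2/3})$ elements \cite{rank}. Paying $\eps^{-2}$ samples per element would give exponent $8/3$ for binary routing, and using a grid on the simplex would give $d+1$ in general. We go below both by using a data-dependent representation of size $\widetilde O(\eps^{-(d-1)/2})$.

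\textbf{Techniques we borrow.}
Our learner plays exponential weights against a pointwise minimax response, as in \cite{lee,okk} and most directly \cite{gibbs}. Mixing each prediction with a uniformly random one is the smoothing used in \cite{rivkin}. That paper also proves lower bounds by hiding signs that a loss can later expose, and we follow this outline. Our label-saving estimator is randomized multilevel Monte Carlo \cite{giles,rhee}, and our derandomization is in the spirit of \cite{noarovroth}. To our knowledge the new ingredients are the reduction to a small set of anchors (Lemmas~\ref{lem:anchors} and~\ref{lem:step}) and the argument that forces a predicted mixture to localize (Appendix~\ref{app:lower}).

\section{Problem Formulation}

\subsection{The Routing Framework}

Inputs $x\in\calX$ follow an unknown distribution $\calD$. The label set $\calY$ has size $d\ge2$, and $f^*(x)\in\DY$ is the conditional label distribution. A \textbf{$k$-snapshot} is an input $x\sim\calD$ with $k$ independent labels from $f^*(x)$. Its mean $\bar y\in\DY$ is the empirical distribution of those labels. The \textbf{weak model} $f:\calX\to\DY$ takes values in a known set of size at most $m$, and is otherwise arbitrary.

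A \textbf{configuration} $T=(L,\alpha,\beta)$ consists of penalties $\alpha,\beta\ge0$ and a loss $L(p,q)=\ex_{y\sim p}\ell(y,q)$. The loss is \emph{$B$-bounded} if $\ell$ takes values in $[0,B]$. It is always \emph{proper}, meaning that $H(p):=L(p,p)\le L(p,q)$ for all $p,q$. If the label distribution at $x$ is $p$, then predicting, routing and abstaining cost
\[
\Cost_T(x,P,p)=L(p,f(x)),\qquad \Cost_T(x,R,p)=H(p)+\alpha,\qquad \Cost_T(x,A,p)=\beta .
\]
The true cost is $\Cost_T(x,a):=\Cost_T(x,a,f^*(x))$.

A \textbf{higher-order predictor} is a map $F:\calX\to\Delta\DY$. A randomized one draws a fresh mixture at each query. Given a mixture $\pi$, the router of \cite{peale} minimizes the \emph{simulated cost}:
\begin{equation}\label{eq:router}
r_T(x,\pi):=\operatorname*{arg\,min}_{a\in\{P,R,A\}}\ \ex_{p\sim\pi}\Cost_T(x,a,p).
\end{equation}
Ties are broken in a fixed order.

\subsection{Benchmarks and Regret}\label{sec:benchmark}

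Let $\calC_f$ be the set of \emph{prediction-only} routers, the maps $\calX\to\{P,R,A\}$ that depend on $x$ only through $f(x)$. This is the benchmark of \cite{peale}. Let $\calC$ be any further class of maps $\calX\to\{P,R,A\}$, subject to the usual measurability conditions. We say that $\calC$ has \emph{dimension at most $v$}, where $v\ge1$, if $\{c^{-1}(a):c\in\calC\}$ has VC dimension at most $v$ for each action $a$. Define
\[
\Reg(F,T):=\ex\big[\Cost_T(x,r_T(x,F(x)))\big]-\inf_{c\in\calC\cup\calC_f}\ex\big[\Cost_T(x,c(x))\big].
\]

To see why $\calC$ matters, let the label equal a uniformly random bit of $x$, and let $f$ always predict label $0$. Take the 0--1 loss, $\alpha=1/2$ and $\beta=1$. Every prediction-only router costs at least $1/2$, including the one obtained from perfect higher-order calibration on the level sets of $f$. Routing exactly when the bit is $1$ costs $1/4$.

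\section{Class-Optimal Routing via Anchored Mixtures}

From now on, $O(\cdot)$ hides constants depending only on $d$. We write $s=d-1$ and $\Lambda=\log(1/(\eps\delta))$.

\subsection{Why Anchors are Helpful}

Once $F$ depends on the features of $x$, each configuration induces its own partition of $\calX$ through \eqref{eq:router}, and the learner must do well on all of them. If every $F(x)$ is supported on one finite set $V$ of \emph{anchors}, these partitions come from halfspaces in $\R^V$. The cost of learning then scales with $|V|$.

Approximating every entropy $H$ at every point would take too many anchors. We only need accuracy on average over the data, and convexity makes this much cheaper. The best approximation to $-H$ obtainable from the anchors is itself a convex function, and it agrees with $-H$ on $V$. Two convex Lipschitz functions that agree on $\widetilde O(\eps^{-s/2})$ sampled points (and on a coarse grid, if $d=2$) are $\eps$-close on average. So sampled snapshot means serve as anchors for all losses at once.

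\subsection{Main Result: One Predictor Competes with Every Task-Specific Router}

\begin{theorem}[Flexible Routing against an Arbitrary Class]\label{thm:upper}
Let $\eps,\delta\in(0,1/2)$, let $f$ take at most $m$ values, and let $\calC$ have dimension at most $v$. There is a learner that, for every $\calD$ and $f^*$, outputs a higher-order predictor $F$ such that, with probability at least $1-\delta$,
\[
\Reg(F,T)\le B\eps
\]
simultaneously for all $B>0$ and all $T=(L,\alpha,\beta)$ with $L$ a $B$-bounded proper loss. With $n_\star$ as in \eqref{eq:nstar}, either of the following can be arranged.
\begin{enumerate}
\item[(a)] $F$ is randomized. The number of inputs and the expected total number of labels are $O(\Lambda^4n_\star)$.
\item[(b)] $F$ is deterministic, provided $\calX$ is countable. The learner uses $O(\Lambda^3n_\star)$ snapshots of size $O(\Lambda/\eps^2)$.
\end{enumerate}
\end{theorem}

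The learner is described in Section~\ref{sec:construction} and analyzed in Appendix~\ref{app:upper}.

\subsection{The Price of Flexibility}

The lower bound allows a much stronger learner, which knows $\calD$ and obtains the exact value $f^*(x)$ at adaptively chosen inputs. One such \emph{oracle call} can simulate any number of labels at $x$.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
For each $d\ge2$ there is $\kappa_d>0$ with the following property. Let $0<\eps\le\kappa_d$, and let $m\ge1$ and $v\ge d\log_2(1/\eps)$ be integers. There are a finite $\calX$, a distribution $\calD$, a weak model with at most $m$ values, and a class of dimension at most $v$, such that every learner making at most $\kappa_dn_\star$ oracle calls has
\[
\ex[\Reg(F,T)]>\eps
\]
for some $f^*$ and some fixed $T$ with a $1$-bounded proper loss. This holds for randomized $F$. It also holds if the router may use $T$ and the training data to pick any action whose simulated cost is within $\eps$ of the minimum.
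\end{theorem}

The proof is in Appendix~\ref{app:lower}. Taking $\delta=\eps$ in Theorem~\ref{thm:upper} gives expected regret $O(\eps)$ for $1$-bounded losses, so the two theorems match up to logarithmic factors.

\begin{remark}
Our results are statistical: the learner and the predictor it outputs are not computationally efficient. The lower bound concerns routers that act on simulated costs, and does not cover retraining once $T$ is known. We do not claim that the second term of $n_\star$ is needed for $\calC_f$ alone. The term $m/\eps^2$ is needed for $\calC_f$ alone, so a bound on $m$ is unavoidable even for obtaining the conclusion of \cite{peale} from data.
\end{remark}

\section{Constructing the Higher-Order Predictor}\label{sec:construction}

Let $K=\lceil\Lambda\eps^{-s/2}\rceil$, and let $k$ be the least power of two exceeding $C\Lambda/\eps^2$, for a large constant $C=C(d)$.

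\begin{enumerate}
\item \textbf{Anchor:} Let $V$ be the set of means of $K$ independent $k$-snapshots. If $d=2$, identify $\DY$ with $[0,1]$ and add the multiples of $1/\lceil\eps^{-1/2}\rceil$. Fix a finite $\eps$-net $\Pi$ of $\Delta V$ in the $\ell_1$ norm. For $w\in\Delta V$, write
\[
\tilde w=(1-\eps)w+\eps U,\qquad U\text{ uniform on }\Delta V .
\]
\item \textbf{List tests:} Draw $\lceil v\Lambda/\eps\rceil$ unlabeled inputs. Let $\calC_0$ consist of $\calC_f$ and one member of $\calC$ for each pattern of actions on these inputs. Let $\calT_0$ be the finite set of configurations from Lemma~\ref{lem:types}. The \emph{tests} are the pairs in $\calJ=\calT_0\times\calC_0$.
\item \textbf{Reweight:} In round $t=1,\dots,n$, give test $j$ the probability $\lambda_t(j)\propto\exp(\sigma\sum_{t'<t}Y_{t',j})$. For each $x$, let $Q_t(x)\in\Delta\Pi$ be the response to $\lambda_t$ from Lemma~\ref{lem:step}. For $j=(T,c)$ put
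\begin{equation}\label{eq:phi}
\varphi_{t,j,x}(p)=\ex_{w\sim Q_t(x),\,U}\Cost_T(x,r_T(x,\tilde w),p)-\Cost_T(x,c(x),p).
\end{equation}
Draw a fresh input $x_t$. From one batch of its labels, form estimates $Y_{t,j}$ of $\varphi_{t,j,x_t}(f^*(x_t))$ for all $j$, using Lemma~\ref{lem:estimate}.
\item \textbf{Predict:} On a query $x$, draw $t$ uniformly from $\{1,\dots,n\}$ and $w\sim Q_t(x)$, and output $G(x)=\tilde w$. This is the predictor in part~(a).
\item \textbf{(Optional derandomization):} Draw $F_0(x)\sim G(x)$ once, independently for each $x$. Collect $n'$ more $k$-snapshots. If $x$ occurs among them, let $F(x)$ be the point mass at its first snapshot mean. Otherwise let $F(x)=F_0(x)$. This is the predictor in part~(b).
\end{enumerate}
The parameters $n$, $n'$ and $\sigma$ are set in Appendix~\ref{app:upper}. No step depends on the configuration used at deployment.

\section{Conclusions}

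One higher-order predictor can match the best router in a given class for every bounded proper loss and all prices. Compared with training for a single task, this costs an additive $\eps^{-(d+3)/2}$ samples up to logarithms, and that cost is necessary in general. It remains open to remove the logarithms, and to find classes for which this rate can be reached in polynomial time.

\appendix

\section{Useful Facts about Losses and Convex Functions}

\paragraph{Normalization}
Dividing $L,\alpha,\beta$ by $B$ does not change the router, so we take $B=1$. Predicting then costs at most $1$, and an action with penalty at least $2$ is never selected. Lowering such a penalty to $2$ leaves the router's cost unchanged and can only help the benchmark. For Theorem~\ref{thm:upper} we may therefore assume $\alpha,\beta\le2$, so all costs lie in $[0,3]$.

Lipschitz constants on $\DY$ refer to the $\ell_1$ norm. Each $L(\cdot,q)$ is linear with coefficients in $[0,1]$, hence $\frac12$-Lipschitz. Thus $H=\min_qL(\cdot,q)$ is concave and $\frac12$-Lipschitz (see also \cite[Appendix A]{peale}). Each function $\Cost_T(x,a,\cdot)$ is $\frac12$-Lipschitz, with range in an interval of length $1$.

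\paragraph{Standard tools}
Let $\calG$ be the set of convex $1$-Lipschitz functions $\DY\to[-1,2]$.
\begin{itemize}
\item \emph{Bronshtein's theorem} \cite{bronshtein}. For $0<\eta\le1$, $\calG$ has an $\eta$-net $\calG_\eta$ in the supremum norm with $\log|\calG_\eta|=O(\eta^{-s/2})$.
\item \emph{The VC net theorem} \cite{behw}. Take a family of sets of VC dimension at most $v$, and $n\ge v$ i.i.d.\ points. With probability at least $1-\delta$, every member containing none of the points has mass $O\big((v\log(2n/v)+\log(1/\delta))/n\big)$.
\item \emph{Snapshot accuracy.} The mean of $k$ labels from $p$ satisfies $\ex\|\bar y-p\|_1\le\sqrt{d/k}$. Hoeffding's inequality, applied to each subset of $\calY$, gives $\Pr[\|\bar y-p\|_1>\eps]\le2^de^{-k\eps^2/2}$. For our $k$ these bounds are at most $\eps$ and $\eps\delta$, respectively.
\end{itemize}

For $w\in\Delta V$, write $\bar w=\ex_{z\sim w}z$ and $w(g)=\ex_{z\sim w}g(z)$. Define
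\[
e_g(w,p):=w(g)+\|\bar w-p\|_1-g(p),\qquad g^V(p):=\min_{w\in\Delta V}\big\{w(g)+\|\bar w-p\|_1\big\}.
\]
Then $\min_we_g(w,p)=(g^V-g)(p)$. The next lemma bounds the \emph{absolute} error of a simulated cost by $e_g$, which is \emph{affine} in $g$. This is what will let us average over losses.

\begin{lemma}\label{lem:envelope}
Let $g:\DY\to[-1,0]$ be convex and $\frac12$-Lipschitz.
\begin{enumerate}
\item[(i)] We have $g^V\in\calG$, $g^V\ge g$, and $g^V=g$ on $V$.
\item[(ii)] If $g=-H$ for the loss of $T$, then for all $x,a,w,p$,
\[
\Big|\ex_{z\sim w}\Cost_T(x,a,z)-\Cost_T(x,a,p)\Big|\le e_g(w,p).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Jensen's inequality gives $w(g)-g(p)\ge g(\bar w)-g(p)\ge-\frac12\|\bar w-p\|_1$. Hence
\[
e_g(w,p)\ge\tfrac12\|\bar w-p\|_1\qquad\text{and}\qquad |w(g)-g(p)|\le e_g(w,p).
\]
These prove (ii) for $a=P$ and $a=R$, respectively, and $a=A$ is trivial. They also give $g^V\ge g$. Point masses give equality on $V$. Finally, $g^V$ is a partial minimum of a jointly convex function, so it is convex. It is a minimum of $1$-Lipschitz functions that are at most $2$, so it lies in $\calG$.
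\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We state four lemmas, deduce the theorem, and then prove the lemmas. The first two show that little is lost by predicting only mixtures of anchors.

\begin{lemma}[Anchors Determine Convex Functions]\label{lem:anchors}
With probability at least $1-\delta$, all $g,h\in\calG$ that agree on $V$ satisfy $\ex_{x}|g(f^*(x))-h(f^*(x))|=O(\eps)$.
\end{lemma}

\begin{lemma}[Responding to a Mixture of Tests]\label{lem:step}
Let $\lambda$ be a distribution on finitely many pairs $(T,c)$, and let $g_\lambda=-\ex_\lambda H_T$, where $H_T$ is the entropy $H$ of the loss of $T$. For each $x$ there is $Q\in\Delta\Pi$ such that, for every $p\in\DY$,
\[
\ex_{(T,c)\sim\lambda}\ \ex_{w\sim Q,\,U}\big[\Cost_T(x,r_T(x,\tilde w),p)-\Cost_T(x,c(x),p)\big]\le2(g_\lambda^V-g_\lambda)(p)+3\eps .
\]
\end{lemma}

The third lemma deals with the discontinuity of $r_T$ in $T$.

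\begin{lemma}[Finitely Many Configurations Suffice]\label{lem:types}
There are a set $\calT_0$ of configurations with $\log|\calT_0|=O(\Lambda(K+m))$, and sets $Z_{T'}(x)\subseteq\Delta V$ for $T'\in\calT_0$, with the following properties.
\begin{enumerate}
\item[(i)] For all $T'\in\calT_0$, $x\in\calX$ and $w\in\Delta V$, we have $\Pr_U[\tilde w\in Z_{T'}(x)]\le\eps$.
\item[(ii)] Every $T$ has a representative $T'\in\calT_0$ such that $|\Cost_T-\Cost_{T'}|\le3\eps$ everywhere, and $r_T(x,\pi)=r_{T'}(x,\pi)$ for all $x$ and all $\pi\in\Delta V\setminus Z_{T'}(x)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Estimating Costs from Labels]\label{lem:estimate}
Let $J\in\{1,\log_2k\}$. From one batch of labels drawn from $p$, one can form estimates $\hat\varphi$ for all $1$-Lipschitz $\varphi:\DY\to[-3,3]$, each satisfying
\[
|\ex\hat\varphi-\varphi(p)|=O(\eps),\qquad\ex\hat\varphi^2=O(J),\qquad|\hat\varphi|\le4J/\eps .
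\]
The batch has $k$ labels if $J=1$, and at most $J+1$ labels in expectation if $J=\log_2k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We prove regret $O(\eps)$ with failure probability $O(\delta)$. Rescaling $\eps$ and $\delta$ then gives the theorem.

\emph{Parameters.}
By Sauer's lemma and $|\calC_f|\le3^m$, we have $\log|\calC_0|=O(m+v\Lambda)$. So there is a deterministic $N=O(\Lambda(K+m+v))$ with $N\ge\log(|\calJ|/\delta)$, and $N/\eps^2=O(\Lambda^2n_\star)$. Take $J=\log_2k=O(\Lambda)$ for part~(a) and $J=1$ for part~(b). Set
\[
\sigma=\frac{\eps}{4J},\qquad n=\Big\lceil\frac{JN}{\eps^2}\Big\rceil,\qquad n'=\Big\lceil\frac{\Lambda N}{\eps^2}\Big\rceil .
\]
Part~(a) uses $O(\Lambda^3n_\star)$ inputs, and at most $Kk+n(J+1)=O(\Lambda^4n_\star)$ labels in expectation. Part~(b) uses $O(\Lambda^3n_\star)$ snapshots.

The sets $\{x:c(x)\ne c'(x)\}$ with $c,c'\in\calC$ form a family of VC dimension $O(v)$. By the VC net theorem, with probability at least $1-\delta$ every $c\in\calC\cup\calC_f$ has a representative $c'\in\calC_0$ with $\Pr_x[c(x)\ne c'(x)]=O(\eps)$. Fix an outcome of Steps 1 and 2 for which this holds together with the conclusion of Lemma~\ref{lem:anchors}.

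\emph{Regret on the tests.}
Let $\rho_{t,j}=\ex_x\varphi_{t,j,x}(f^*(x))$, and let $\ex_t$ denote expectation given the rounds before $t$. The functions \eqref{eq:phi} are $1$-Lipschitz with values in $[-3,3]$, so Lemma~\ref{lem:estimate} gives
\[
|\ex\nolimits_tY_{t,j}-\rho_{t,j}|=O(\eps),\qquad\sigma^2\ex\nolimits_tY_{t,j}^2=O(\sigma\eps),\qquad|\sigma Y_{t,j}|\le1 .
\]
By Lemmas~\ref{lem:step}, \ref{lem:envelope}(i) and~\ref{lem:anchors},
\[
\sum_j\lambda_t(j)\rho_{t,j}\le2\ex_x(g_{\lambda_t}^V-g_{\lambda_t})(f^*(x))+3\eps=O(\eps).
\]
Since $e^u\le1+u+u^2$ for $|u|\le1$, there is a constant $C_1$ such that
\[
\ex\nolimits_t\sum_j\lambda_t(j)e^{\sigma Y_{t,j}}\le e^{C_1\sigma\eps}
\qquad\text{and}\qquad
\ex\nolimits_te^{\sigma(\rho_{t,j}-Y_{t,j})}\le e^{C_1\sigma\eps}\quad\text{for each }j.
\]
Iterating over $t$, both $\sum_j\exp(\sigma\sum_tY_{t,j})$ and $\sum_j\exp(\sigma\sum_t(\rho_{t,j}-Y_{t,j}))$ have expectation at most $|\calJ|e^{C_1\sigma\eps n}$. Apply Markov's inequality to each. With probability at least $1-2\delta$,
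\begin{equation}\label{eq:tests}
\frac1n\sum_t\rho_{t,j}\le2C_1\eps+\frac{2N}{\sigma n}=O(\eps)\qquad\text{for all }j\in\calJ .
\end{equation}
The left side is the regret of $G$ on test $j$. Fix an outcome for which \eqref{eq:tests} holds.

\emph{All configurations.}
For $T'\in\calT_0$ and $\pi\in\Delta V$, define
\[
\psi_{T'}(x,\pi)=\Cost_{T'}(x,r_{T'}(x,\pi))+3\cdot\one[\pi\in Z_{T'}(x)]\ \in[0,6].
\]
Let $T$ and $c\in\calC\cup\calC_f$ have representatives $T'$ and $c'$. Lemma~\ref{lem:types}(ii) gives
\begin{equation}\label{eq:dominate}
\Cost_T(x,r_T(x,\pi))\le\psi_{T'}(x,\pi)+3\eps\qquad\text{for all }x\text{ and }\pi\in\Delta V.
\end{equation}
Lemma~\ref{lem:types} and \eqref{eq:tests} give
\begin{equation}\label{eq:psi}
\ex\psi_{T'}(x,G(x))\le\ex\Cost_{T'}(x,c'(x))+O(\eps)\le\ex\Cost_T(x,c(x))+O(\eps).
\end{equation}
Together these prove part~(a).

\emph{Derandomization.}
Call $x$ \emph{light} if $\calD(x)\le\eps^2/N$, and \emph{heavy} otherwise. Then $\sum_{x\text{ light}}\calD(x)^2\le\eps^2/N$. By Hoeffding's inequality, except with probability $|\calT_0|e^{-2N}\le\delta$,
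\begin{equation}\label{eq:light}
\sum_{x\text{ light}}\calD(x)\Big(\psi_{T'}(x,F_0(x))-\ex_G\psi_{T'}(x,G(x))\Big)\le6\eps\qquad\text{for all }T'\in\calT_0 .
\end{equation}
Call $x$ \emph{bad} if it is heavy and not seen in Step 5, or if it is seen and its first snapshot mean is farther than $\eps$ from $f^*(x)$. Each $x$ is bad with probability at most $e^{-\Lambda}+\eps\delta=2\eps\delta$. So with probability at least $1-\delta$ the bad inputs have mass at most $2\eps$, and they contribute at most $6\eps$ to the cost.

If $x$ is seen and not bad, all its simulated costs are within $\eps/2$ of the true ones. Therefore, for every $\pi\in\Delta V$, \eqref{eq:dominate} gives
\[
\Cost_T(x,r_T(x,F(x)))\le\min_a\Cost_T(x,a)+\eps\le\psi_{T'}(x,\pi)+4\eps .
\]
If $x$ is unseen, \eqref{eq:dominate} applies with $\pi=F_0(x)$. Thus the cost at an input that is not bad is at most $\psi_{T'}(x,F_0(x))+4\eps$ when $x$ is light, and at most $\ex_G\psi_{T'}(x,G(x))+4\eps$ when $x$ is heavy. Summing over $x$ and applying \eqref{eq:light} and \eqref{eq:psi} proves part~(b).
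\end{proof}

It remains to prove the four lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:anchors}]
Let $\mu$ be the law of a snapshot mean. The function $|g-h|$ is $2$-Lipschitz and $\ex\|\bar y-f^*(x)\|_1\le\eps$, so it suffices to show $\ex_\mu|g-h|=O(\eps)$.

\emph{Case $d\ge3$.}
Let $\eta$ range over the $O(\Lambda)$ scales $\eps,2\eps,4\eps,\dots$ that are at most $1$. A set of mass $u$ is missed by all $K$ snapshot means with probability at most $e^{-Ku}$. Take a union bound over the scales and over $g_1,h_1\in\calG_\eta$. With probability at least $1-\delta$, each set $\{|g_1-h_1|>2\eta\}$ that misses $V$ has mass $O((\eta^{-s/2}+\Lambda)/K)$.

Suppose $g=h$ on $V$, and let $g_1,h_1\in\calG_\eta$ approximate them. Then $\{|g_1-h_1|>2\eta\}$ misses $V$ and contains $\{|g-h|>4\eta\}$. Since $|g-h|\le3$ and $s\ge2$,
\[
\ex_\mu|g-h|\le4\eps+\sum_\eta8\eta\,\mu\{|g-h|>4\eta\}\le4\eps+O\Big(\frac{\Lambda\eps^{1-s/2}}K\Big)=O(\eps).
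\]

\emph{Case $d=2$.}
Each open interval between consecutive anchors has length at most $\sqrt\eps$. By the VC net theorem for intervals, with probability at least $1-\delta$ each also has mass $O(\Lambda/K)=O(\sqrt\eps)$. Let $I$ be the piecewise linear interpolant of the common values of $g$ and $h$ on $V$. Between consecutive anchors $a<b$, convexity gives
\[
0\le I-g\le(b-a)\big(g'(b-)-g'(a+)\big).
\]
These increments of the slope sum to $O(1)$ over all intervals, so $\ex_\mu|I-g|=O(\eps)$. The same holds for $h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Consider the game in which one player picks $w\in\Pi$, the other picks $p$, and the payoff is the left side minus the right side. Since $\Pi$ is finite and the payoff is bounded, the minimax theorem applies. It suffices to find, for each finitely supported distribution $\nu$ of $p$, one $w\in\Pi$ whose $\nu$-average payoff is at most zero.

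Let $w_p$ minimize $e_{g_\lambda}(\cdot,p)$, let $w_\nu=\ex_{p\sim\nu}w_p$, and choose $w\in\Pi$ within $\eps$ of $w_\nu$. For every $U$ we have $\|\tilde w-w_\nu\|_1\le3\eps$. By Lemma~\ref{lem:envelope}(ii), for every $T$ and $a$,
\[
\Big|\ex_{z\sim\tilde w}\Cost_T(x,a,z)-\ex_{p\sim\nu}\Cost_T(x,a,p)\Big|\le\ex_{p\sim\nu}e_{-H_T}(w_p,p)+\tfrac32\eps .
\]
The action $r_T(x,\tilde w)$ minimizes the simulated cost. So its $\nu$-average cost exceeds that of $c(x)$ by at most twice this bound. Now average over $\lambda$. Because $e_g$ is affine in $g$,
\[
\ex_\lambda e_{-H_T}(w_p,p)=e_{g_\lambda}(w_p,p)=(g_\lambda^V-g_\lambda)(p),
\]
which proves the claim. The game depends on $x$ only through $f(x)$ and finitely many actions $c(x)$, so $Q$ can be chosen measurably in $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:types}]
Let $\gamma=1/\lceil12|V|/\eps^2\rceil$. For each value $q$ of $f$ and each of the three pairs of actions, the difference of the two costs at the anchors is a \emph{comparison vector} $b\in\R^V$. All comparison vectors are linear in the following $D\le|V|+md+1$ parameters: $H(z)+\alpha$ for $z\in V$, the numbers $\ell(y,q)$, and $\beta$. The \emph{type} of $T$ records:
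\begin{itemize}
\item a member of $\calG_\eps$ within $\eps$ of $-H$, and the numbers $\ell(y,q),\alpha,\beta$ rounded down to multiples of $\eps$;
\item the sign in $\{-,0,+\}$ of $b(z)-u\,b(z')$, for every comparison vector $b$, all $z,z'\in V$, and all $u\in\gamma\mathbb Z\cap[-1,1]$.
\end{itemize}
Let $\calT_0$ contain one configuration of each type that occurs.

The first item has $\exp(O(K+m\Lambda))$ possible values. For the second, recall that $M$ linear forms on $\R^D$ have at most $\sum_{i\le D}2^i\binom Mi\le(2e(1+M/D))^D$ sign patterns. Here $M/D=O(|V|^2/\gamma)$ and $|V|=O(K)$. Hence $\log|\calT_0|=O(\Lambda(K+m))$.

Let $Z_{T'}(x)$ be the set of $\pi\in\Delta V$ such that $|\langle b',\pi\rangle|\le\gamma\|b'\|_\infty$ for some nonzero comparison vector $b'$ of $T'$ at $q=f(x)$.

\emph{Part (ii).}
Let $T'$ have the same type as $T$. The first item gives the bound on costs. Let $b,b'$ be corresponding comparison vectors. The signs for $u=0$ show that their coordinates have equal signs, so $b=0$ exactly when $b'=0$. Suppose they are nonzero. The signs for $u=\pm1$ show that one anchor $z'$ maximizes both $|b|$ and $|b'|$. The remaining signs place $b(z)/b(z')$ and $b'(z)/b'(z')$ in the same grid interval. Therefore
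\[
\Big\|\frac b{\|b\|_\infty}-\frac{b'}{\|b'\|_\infty}\Big\|_\infty\le\gamma .
\]
For $\pi\notin Z_{T'}(x)$, the numbers $\langle b,\pi\rangle$ and $\langle b',\pi\rangle$ thus have equal signs for all three pairs of actions. These signs determine the selected action.

\emph{Part (i).}
Let $\|b\|_\infty=1$. If $\max b-\min b\le\frac12$, then $|\langle b,\pi\rangle|\ge\frac12>\gamma$ for every $\pi$. Otherwise choose $z,z'$ with $b(z)-b(z')>\frac12$, and put $S=U_z+U_{z'}$. Given the other coordinates, $U_z$ is uniform on $[0,S]$. So $\langle b,\tilde w\rangle$ is conditionally uniform on an interval of length at least $\eps S/2$. The variable $S$ has law $\mathrm{Beta}(2,|V|-2)$, or equals $1$ if $|V|=2$, so $\ex[1/S]=|V|-1$. Hence
\[
\Pr[|\langle b,\tilde w\rangle|\le\gamma]\le4\gamma|V|/\eps\le\eps/3 .
\]
A union bound over the three pairs finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
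Write $\bar y_r$ for the mean of the first $r$ labels. For $J=1$, take $\hat\varphi=\varphi(\bar y_k)$.

For $J=\log_2k$, choose level $i\in\{1,\dots,J\}$ with probability $2^{-i}$, and level $0$ otherwise. Draw $2^i$ labels, which is at most $J+1$ in expectation. At level $0$, set $W=0$ and $\hat\varphi=\varphi(\bar y_1)$. At level $i\ge1$, set
\[
W=2^i\|\bar y_{2^i}-\bar y_{2^{i-1}}\|_1,\qquad
\hat\varphi=\varphi(\bar y_1)+2^i\big(\varphi(\bar y_{2^i})-\varphi(\bar y_{2^{i-1}})\big)\one[W\le J/\eps].
\]
For fixed $i$ we have $\ex\|\bar y_{2^i}-\bar y_{2^{i-1}}\|_2^2\le2^{-i}$, so $\ex W^2\le dJ$. Since $|\hat\varphi|\le3+\min\{W,J/\eps\}$, the last two claims follow. Without the indicator, the expectation telescopes to $\ex\varphi(\bar y_k)$, which is within $\eps$ of $\varphi(p)$. The indicator changes the expectation by at most $\ex[W\one[W>J/\eps]]\le(\eps/J)\ex W^2\le d\eps$.
\end{proof}

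\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to prove a lower bound for each of $\eps^{-(d+3)/2}$, $v/\eps^2$ and $m/\eps^2$ separately, and then use the instance for the largest. Throughout, $\eps$ is small in terms of $d$, and
\[
\xi=10^{-4},\qquad\tau=\eps/\xi .
\]

The main instance splits the inputs into about $\eps^{-s/2}$ groups. Each group has its own typical label distribution and a hidden sign. Competing with a small class forces $F$ to put most of its mass near the typical distribution of the correct group. A loss with one bump per group can then dictate the router's action on each group. Unless the learner has found the signs, some such loss makes the router worse than always predicting.

\subsection{The Hard Instance}

\paragraph{Losses}
Identify $\DY$ with the convex hull of $0,e_1,\dots,e_s$ in $\R^s$, and the labels with its vertices. Write $|\cdot|$ for the Euclidean norm. Let $\chi(z)=\max\{0,1-|z|^2\}^3$, which is twice continuously differentiable. Let $h=\Theta(\sqrt\eps)$ be defined by $\tau h^{-2}\sup\|\nabla^2\chi\|_{\mathrm{op}}=1/8$.

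By a volume argument, the simplex contains points $z_1,\dots,z_M$ with $0.05\le|z_i|\le0.1$ and pairwise distances greater than $2h$, where $M$ is a power of two and $\Omega(\eps^{-s/2})\le M\le\eps^{-s/2}$. The bumps $\chi_i(p)=\chi((p-z_i)/h)$ have disjoint supports and vanish near $0$ and $e_1$. For $u\in[-1,1]^M$, define
\[
g_u(p)=\frac{|p|^2}{16}+\tau\sum_ju_j\chi_j(p),\qquad
\ell_u(y,q)=\frac12-g_u(q)-\langle\nabla g_u(q),y-q\rangle .
\]
We have $0\preceq\nabla^2g_u\preceq\frac14\mathrm{Id}$, and both $g_u$ and $\nabla g_u$ vanish at $0$. By convexity the loss $L_u$ is proper, with entropy $\frac12-g_u$. The tangent plane at $q$, evaluated at a vertex $y$, lies between $g_u(y)-|y-q|^2/8\ge-\frac14$ and $g_u(y)\le\frac18$. So the loss is $1$-bounded.

Let $f\equiv0$, so that predicting costs $\frac12$. For $|t|\le1$, put
\[
T(u,t)=(L_u,\ \alpha_0+\tau t,\ 3),\qquad\alpha_0=1/320 .
\]
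Abstaining is never within $\eps$ of the least simulated cost, so the router predicts or routes. At label distribution $p$, routing saves $g_u(p)-\alpha_0-\tau t$ relative to predicting.

\paragraph{Distribution}
Let $\calD$ be uniform on $M$ groups of $\lceil n_\star/\eps\rceil$ inputs each. Draw $\theta$ uniformly from $\{\pm1\}^M$. Given $\theta$, draw the values $f^*(x)$ independently. For $x$ in group $i$,
\[
f^*(x)=\begin{cases}
z_i&\text{with probability }0.9,\\
e_1&\text{with probability }0.05-0.9|z_i|^2+16\tau\theta_i,\\
0&\text{otherwise.}
\end{cases}
\]
The expected saving from routing in group $i$ is then $\tau(\theta_i+0.9u_i-t)$.

\paragraph{Benchmark}
Let $\calU$ consist of the rows of the $M\times M$ Sylvester--Hadamard matrix and their negatives. For each $u\in\calU$, the class $\calC$ contains the router that routes on the groups with $u_i=1$ and predicts elsewhere. Its dimension is at most $\log_2(2M)\le v$. We identify such a router with its routing indicator $c(i)\in\{0,1\}$. Both constant indicators are included.

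\subsection{Analysis}

Suppose a learner makes at most $n$ oracle calls, where $n\le\min\{n_\star,\kappa M/\eps^2\}$ for a small absolute constant $\kappa$. Suppose also that its expected regret is at most $\eps$ for every $f^*$ and every $T(u,t)$. We derive a contradiction.

Draw $\theta$ and $f^*$, run the learner, and draw a test input $x$, with group $i$ and predicted mixture $\pi=F(x)$. Define
\[
X=\frac{\ex_{p\sim\pi}g_0(p)-\alpha_0}{\tau},\qquad W_j=\ex_{p\sim\pi}\chi_j(p).
\]
These variables do not depend on the configuration. They satisfy $W_j\ge0$ and $\sum_jW_j\le1$. Let $I$ indicate that the router routes under $T(u,t)$. The simulated saving is $\tau(X+\langle u,W\rangle-t)$, so
\begin{equation}\label{eq:forced}
I=1\ \text{ if }X+\langle u,W\rangle-t>\xi,\qquad I=0\ \text{ if }X+\langle u,W\rangle-t<-\xi .
\end{equation}

The test input was queried with probability at most $\eps$. If it was not, then given $\theta$ and $x$, the value $f^*(x)$ still has the law above and is independent of the learner's view. The saving differs from its group expectation by at most $1$. So replacing it by that expectation changes the expected regret by at most $\eps$. Consequently
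\begin{equation}\label{eq:reg1}
\ex\big[(\theta_i+0.9u_i-t)(c(i)-I)\big]\le2\xi
\end{equation}
for all $u$, $t$ and $c\in\calC$, even if they are chosen as functions of $\theta$.

Now let $u,t,c$ be fixed independently of $\theta$. Flipping $\theta_j$ affects only first queries to inputs of group $j$. Each such query contributes $O(\tau^2)$ to the Kullback--Leibler divergence between the two laws of the transcript. By the chain rule, this divergence averages to $O(n\tau^2/M)$ over $j$ and $\theta$. Pinsker's and Jensen's inequalities give
\begin{equation}\label{eq:info}
|\ex[\theta_iI]|=O\big(\tau\sqrt{n/M}\big)\le\xi
\end{equation}
when $\kappa$ is small enough. Since $\ex[\theta_ic(i)]=0$, we obtain
\begin{equation}\label{eq:reg2}
\ex\big[(0.9u_i-t)(c(i)-I)\big]\le3\xi .
\end{equation}

\paragraph{Step 1: $X$ is usually small}
Apply \eqref{eq:reg2} with $u=0$, $t=0.04$ and $c\equiv0$. This gives $\Pr[I=1]\le75\xi$, so $\Pr[X>0.05]\le75\xi$ by \eqref{eq:forced}. Taking $t=-0.04$ and $c\equiv1$ bounds the other tail. Thus $\Pr[|X|>0.05]\le150\xi$.

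\paragraph{Step 2: the mixture localizes}
Apply \eqref{eq:reg2} with $u\in\calU$, $t=0.8$ and $c(i)=\one[u_i=1]$. The integrand is nonnegative, and equals $0.1$ when $u_i=1$ and $I=0$. Averaging over an independent uniform $u\in\calU$ gives
\[
\Pr[u_i=1,\ I=0]\le30\xi .
\]
Condition on values of $(i,X,W)$ with $|X|\le0.05$ and $W_i<0.6$. By \eqref{eq:forced}, routing requires $\langle u,W\rangle\ge0.74$. The coordinates of $u$ are uniform and pairwise independent. So, given $u_i=1$, the nonnegative variable $1+\langle u,W\rangle$ has mean $1+W_i<1.6$. By Markov's inequality, routing then has probability at most $1.6/1.74<0.92$. Therefore
\[
\tfrac12\cdot0.08\cdot\Pr[|X|\le0.05,\ W_i<0.6]\le30\xi .
\]
Together with Step 1, this shows that the event $E=\{|X|\le0.05,\ W_i\ge0.6\}$ has probability at least $1-900\xi=0.91$.

\paragraph{Step 3: a loss that exposes the signs}
Take $u=-\theta$, $t=0$ and $c\equiv0$. On $E$,
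\[
\theta_i\big(X-\langle\theta,W\rangle\big)\le0.05-W_i+\sum_{j\ne i}W_j\le-0.15,
\]
so \eqref{eq:forced} forces $I=\one[\theta_i=-1]$. Hence $\ex[\theta_iI]\le-0.5+0.09=-0.41$. The left side of \eqref{eq:reg1} is therefore $-0.1\ex[\theta_iI]\ge0.041>2\xi$, a contradiction. So $\Omega(M/\eps^2)=\Omega(\eps^{-(d+3)/2})$ calls are needed.

\paragraph{The remaining two terms}
These follow from the usual hidden-sign argument. Use the same distribution with $M\in\{v,m\}$ groups and all $z_i=0$, and use only the configuration $T(0,0)$, which has no bumps.

For $M=v$, keep $f\equiv0$ and let $\calC$ contain all assignments of $P$ or $R$ to the groups. For $M=m$, let $\calC$ be a single constant router, and give the groups distinct predictions of norm at most $\eps$. This changes the cost of predicting by at most $\eps$.

In both cases $c(i)=\one[\theta_i=1]$ lies in $\calC\cup\calC_f$. The derivation of \eqref{eq:reg1} gives $\ex[\theta_i(c(i)-I)]\le3\xi$. But \eqref{eq:info} shows that the left side is at least $\frac12-\xi$. Hence $\Omega(v/\eps^2)$ and $\Omega(m/\eps^2)$ calls are needed, respectively, and Theorem~\ref{thm:lower} follows. \qed

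\end{document}
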